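# The Sharp Trade-off Between Strength and Speculative Sampling Efficiency for Drafter-Invariant Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudorandom acceptance gives an unbiased watermark both maximal strength and maximal speculative sampling efficiency, but it makes the watermark depend on the draft model. We determine how much of this guarantee survives when the watermarked distribution depends only on the target model and the key. First, we prove a dimension-free form of the Hu–Huang no-go theorem: a watermark that loses at most $\varepsilon$ in acceptance moves every distribution by $O(\varepsilon)$ in Euclidean norm. Second, we find the asymptotically exact worst-case trade-off curve over all pairs of decoders. If the models are at total variation distance $\delta$ and the strength is within $R$ nats of its maximum, the optimal rejection rate is
$$\delta+(1+o(1))\,(1-\delta)\sqrt{\delta/\pi}\;e^{-R/2}\qquad(R\to\infty).$$
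For small $\delta$, removing the doubling of rejections caused by Gumbel-max costs $(1+o(1))\log(1/\delta)$ nats. The curve is attained by sampling among the first $m$ arrivals of a keyed Poisson race. For every $m$ and $\delta$, this rule is exactly optimal among watermarks whose only unkeyed randomness is a fair $m$-sided die.

## 1 Introduction

A watermark for a large language model ties each sampled token to pseudorandom numbers that a detector can recompute (Aaronson, 2023; Dathathri et al., 2024). Speculative sampling ties the same token to the proposal of a cheap draft model (Chen et al., 2023; Leviathan et al., 2023). The two demands conflict. Hu & Huang (2024) proved that no nontrivial unbiased watermark can be reproduced exactly at the optimal acceptance rate.

He et al. (2026) made the question quantitative. They measured strength by the mutual information between token and key, posed the trade-off as an optimization over draft and target decoders, and solved it numerically for several parametric classes. They also showed that pseudorandom acceptance attains both optima at once. Broader classes, including those with different draft and target decoders, were left open.

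Under pseudorandom acceptance, the token assigned to a key depends on the draft model. So does the likelihood ratio test that realizes the strength. The effect is visible in practice: Liu et al. (2026) report that replacing the drafter shifts the detection rate of this scheme by 6–11 points. The alternative is to watermark each model separately and verify one watermarked distribution against the other. We call such schemes *drafter-invariant*. They are the subject of the Hu–Huang theorem, and textGrain uses this design (Li et al., 2026).

To our knowledge, only the endpoints of the optimal curve are known for these schemes. At distance $\delta$, zero strength permits rejection rate $\delta$. Full strength forces $2\delta/(1+\delta)$ in the worst case (Bavarian et al., 2020; Daliri et al., 2025). The linear classes of He et al. move between these rates by giving up a fixed *fraction* of the entropy. We show that a fixed *number of nats* suffices, however large the entropy is, and we determine that number.

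**Contributions.**

- **A stable no-go theorem.** An efficiency loss of $\varepsilon$ forces $\mathbb E\|P_\zeta-P\|_2\le46\varepsilon$ for every distribution $P$ on three or more tokens. On a uniform distribution over $k$ tokens, the best strength is $\Theta(\log(1+\varepsilon\sqrt k))$.
- **Lower bounds for all decoders.** We bound the rejection rate in terms of the strength given up. The draft decoder may differ from the target decoder and may even be biased.
- **A matching watermark.** One family of decoders meets these bounds, including the leading constant, as $\delta\to0$ or $R\to\infty$. In particular, keeping the efficiency loss below $\varepsilon$ costs $2\log(1/\varepsilon)-\log(27\pi/4)+o(1)$ nats.

**Paper organization.** Section 2 fixes the model. Section 3 states the lower bounds, and Section 4 gives the construction and the resulting curve. Section 5 evaluates an example. Related work is in Appendix A, and the proofs are in Appendices B–D.

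## 2 Preliminaries

We consider one position, one draft token and a finite vocabulary $\mathcal W$. Logarithms are natural. The pseudorandom variable $\zeta$, or key, may have any distribution that does not depend on the models. A *decoder* $\mathcal S$ maps a distribution $P$ and the key to a distribution $\mathcal S(P,\zeta)$. It is *unbiased* if $\mathbb E\,\mathcal S(P,\zeta)=P$ for all $P$.

**Watermark strength.** For an unbiased decoder with $P_\zeta=\mathcal S(P,\zeta)$, He et al. (2026) define
$$\mathsf{WS}(P_\zeta)=\mathbb E\,D_{\rm KL}(P_\zeta\|P)=\mathrm{Ent}(P)-\mathbb E\,\mathrm{Ent}(P_\zeta).$$
We call $\mathbb E\,\mathrm{Ent}(P_\zeta)$ the *deficit* at $P$. It is the gap to the maximal strength $\mathrm{Ent}(P)$. Gumbel-max has deficit zero.

**Speculative sampling.** Suppose that, given $\zeta$, the draft has law $Q_\zeta$ and the output has law $P_\zeta$. They differ with probability at least $\mathrm{TV}(P_\zeta,Q_\zeta)$, and speculative sampling between these two laws attains the bound.

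**Definition 2.1 (Drafter-invariant scheme).** A scheme consists of an unbiased decoder $\mathcal S_{\rm target}$ and an arbitrary decoder $\mathcal S_{\rm draft}$. Put $P_\zeta=\mathcal S_{\rm target}(P,\zeta)$ and $Q_\zeta=\mathcal S_{\rm draft}(Q,\zeta)$. The *rejection rate* and *efficiency loss* are
$$\mathrm{Rej}(P,Q)=\mathbb E\,\mathrm{TV}(P_\zeta,Q_\zeta),\qquad \sup_{P,Q}\{\mathrm{Rej}(P,Q)-\mathrm{TV}(P,Q)\}.$$

This is the setting of problem (8) of He et al., with each decoder reading only its own model. It contains their linear classes. It excludes their constructions in which $P_\zeta$ also depends on $Q$. For a single pair $(P,Q)$ known in advance, the key could encode a maximal coupling, so we ask for guarantees over all pairs.

## 3 Bounding the Trade-off Curve

### 3.1 A Stable No-go Theorem

Hu & Huang show that efficiency loss zero forces $P_\zeta=P$. The first result says that this conclusion is stable, with constants independent of the vocabulary.

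**Theorem 3.1 (Stability).** *Let $|\mathcal W|\ge3$, and let a scheme have efficiency loss at most $\varepsilon$. For every $P$ and every $A\subseteq\mathcal W$,*
$$\mathbb E|P_\zeta(A)-P(A)|\le16\varepsilon,\qquad \mathbb E\|P_\zeta-P\|_2\le46\varepsilon .$$
*Consequently, if $P_{\min}$ is the smallest positive entry of $P$,*
$$\mathbb E\,\mathrm{Ent}(P_\zeta)\ge2\log\frac1{\|P\|_2+46\varepsilon},\qquad \mathsf{WS}(P_\zeta)\le2\log\Big(1+\frac{46\varepsilon}{\sqrt{P_{\min}}}\Big).$$

Thus *every* distribution with $\|P\|_2\le\varepsilon$ has deficit at least $2\log(1/\varepsilon)-O(1)$. Finding the constant and the dependence on the drafter's accuracy requires a different argument.

### 3.2 Sharp Lower Bounds

**Definition 3.1 (Worst-case trade-off curve).** For $0<\delta<1$ and $R\ge0$, let
$$\rho(\delta,R)=\sup_{\mathcal W}\ \inf_{\text{schemes}}\ \sup_{\mathrm{TV}(P,Q)\le\delta}\mathrm{Rej}(P,Q),$$
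where the infimum is over schemes with $\mathsf{WS}(P_\zeta)\ge\mathrm{Ent}(P)-R$ for all $P$. Define $\rho_m(\delta)$ in the same way, with the infimum over schemes in which all entries of $P_\zeta$ are multiples of $1/m$.

In the second class, the watermarked token is a function of $P$, the key and a fair $m$-sided die. Choosing at random among $m$ Gumbel-max keys is an example.

**Theorem 3.2 (Watermarks with an $m$-sided die).** *For all $m\ge1$ and $0<\delta<1$, we have $\rho_m(\delta)\ge r_m(\delta)$, where*
$$r_m(\delta):=\delta+\frac{1-\delta}{2\pi m}\int_0^\infty\left[1-\Big(\frac{z^2+(1-\delta)^2}{z^2+(1+\delta)^2}\Big)^m\right]dz.\tag{1}$$

The case $m=1$ is the known bound $2\delta/(1+\delta)$.

**General decoders.** A bound on the deficit allows arbitrary weights, whose number and size may vary with $P$ and $\zeta$. The curve is then governed by the Gini index of a Poisson distribution,
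$$J(\mu):=\frac{\mathbb E|X-X'|}{2\mu},\qquad X,X'\ \text{independent Poisson}(\mu).$$
This function decreases from $J(0+)=1$, and $J(\mu)\sim(\pi\mu)^{-1/2}$ as $\mu\to\infty$. Let $\Phi_\delta$ be the greatest convex minorant of $r\mapsto J(\delta e^r)$ on $[0,\infty)$.

**Theorem 3.3 (All decoders).**

*(a) For all $0<\delta<1$ and $R\ge0$,*
$$\rho(\delta,R)-\delta\ge\frac{\delta(1-\delta)\,\Phi_\delta(R)}{1+6\delta}.$$

*(b) Fix $\delta_0>0$. As $R\to\infty$, uniformly in $\delta\in[\delta_0,1)$,*
$$\rho(\delta,R)-\delta\ge(1-o(1))\,(1-\delta)\sqrt{\delta/\pi}\;e^{-R/2}.$$

**Interpretation.** The obstruction is normalization. Let $P$ and $Q$ agree on a set of mass $1-\delta$. A watermark with deficit $R$ concentrates on roughly $e^R$ tokens. The mass it puts outside the common set therefore fluctuates on the scale $\sqrt{\delta e^{-R}}$. The two decoders see different fluctuations. Each must compensate on the common set, and there they disagree.

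## 4 Attaining the Trade-off Curve

### 4.1 The Poisson-List Watermark

**Motivation.** Gumbel-max runs a race and keeps its winner. A small change of model can move the winner to second place, which causes a rejection. If the first $m$ arrivals are kept with equal weight, their order no longer matters. Only arrivals that enter or leave the list do.

> **Algorithm 1: Speculative sampling with the Poisson-list watermark**
>
> **Given:** list size $m$, target $P$, draft $Q$, and a key $\zeta=(\Pi_w)_{w\in\mathcal W}$ of independent unit-rate Poisson processes on $(0,\infty)$.
>
> 1. For each $w$ with $P_w>0$, give every point $t\in\Pi_w$ the arrival time $t/P_w$.
> 2. Let $P_\zeta(w)$ be the fraction of the $m$ earliest arrivals that belong to $w$.
> 3. Define $Q_\zeta$ from $Q$ in the same way, using the same key.
> 4. Draw $w'\sim Q_\zeta$ and accept it with probability $\min\{1,P_\zeta(w')/Q_\zeta(w')\}$. Otherwise, sample proportionally to $(P_\zeta-Q_\zeta)_+$.

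Step 4 uses unkeyed randomness. If $E_w$ is the first point of $\Pi_w$, then $(e^{-E_w})_w$ is an ordinary Gumbel-max key, and $m=1$ is the Gumbel-max watermark.

**Theorem 4.1.** *For all $P,Q$ with $\mathrm{TV}(P,Q)\le\delta$, Algorithm 1 has the following properties.*

*(a) **Unbiasedness:** $\mathbb EP_\zeta=P$.*

*(b) **Strength:** $\mathsf{WS}(P_\zeta)\ge\mathrm{Ent}(P)-\log m$.*

*(c) **Efficiency:***
$$\mathrm{Rej}(P,Q)\le r_m(\delta)\le\delta+\delta(1-\delta)J(m\delta)\le\delta+(1-\delta)\sqrt{\frac{\delta}{\pi m}}.$$

*(d) **Detection without either model:** the mean of the Gumbel score $-\log E_w$ of the output token exceeds its null mean by at least $\mathrm{Ent}(P)-\log m$.*

### 4.2 The Optimal Curve

The list size may itself be drawn as part of the key. With this freedom, Algorithm 1 meets the bounds of Section 3.

**Theorem 4.2 (Trade-off curve).**

*(a) For all $m$ and $\delta$, $\rho_m(\delta)=r_m(\delta)$.*

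*(b) For all $\delta$ and $R$,*
$$\frac1{1+6\delta}\le\frac{\rho(\delta,R)-\delta}{\delta(1-\delta)\Phi_\delta(R)}\le e^\delta.$$
*The ratio also tends to $1$ as $R\to\infty$, uniformly in $\delta\in(0,1)$. For fixed $\delta$,*
$$\rho(\delta,R)-\delta\sim(1-\delta)\sqrt{\delta/\pi}\;e^{-R/2}.$$

*(c) For fixed $\beta\ge0$, as $\delta\to0$,*
$$\rho\big(\delta,\beta\log(1/\delta)\big)/\delta\ \longrightarrow\ 1+(1-\beta)_+.$$

**Corollary 4.1 (The price of efficiency loss $\varepsilon$).**

*(a) Let $R(\varepsilon)$ be the infimum of all $R$ such that every vocabulary admits a scheme with loss at most $\varepsilon$ and all deficits at most $R$. As $\varepsilon\to0$,*
$$R(\varepsilon)=2\log(1/\varepsilon)-\log(27\pi/4)+o(1).$$

*(b) Let $|\mathcal W|\ge3$ and $0\le\varepsilon\le1$, and let $P$ be uniform on $k\ge2$ tokens. The largest strength at $P$ among schemes with loss at most $\varepsilon$ is $\Theta(\log(1+\varepsilon\sqrt k))$, with absolute constants.*

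**Remark 4.1 (Linear classes).** He et al. consider targets $(1-\gamma)P+\gamma\,\mathcal S(P,\zeta)$, where $\mathcal S(P,\zeta)$ is a point mass. By concavity of entropy, deficit at most $R$ at the uniform distribution requires $1-\gamma\le R/\log|\mathcal W|$. The target is then within this total variation distance of $\mathcal S(P,\zeta)$. The proof of Theorem 3.2 with $m=1$ shows that its worst-case rejection rate is at least $2\delta/(1+\delta)-o(1)$ as $|\mathcal W|\to\infty$. No bounded deficit helps these classes on large vocabularies, whereas the optimal excess decays exponentially in $R$.

## 5 A Numerical Example

Expanding the power in (1) and integrating term by term gives
$$r_m(\delta)=\delta+\frac{1-\delta}{m}\sum_{j=1}^m(-1)^{j-1}\binom mj\binom{2j-2}{j-1}\frac{\delta^j}{(1+\delta)^{2j-1}}.$$
At $\delta=1/4$, where the unwatermarked rejection rate is $0.25$, this yields the following values.

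| List size $m$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Deficit bound (bits) | 0 | 1 | 2 | 3 |
| Optimal rate $\rho_m(1/4)$ | 0.400 | 0.376 | 0.348 | 0.322 |
| $\delta+(1-\delta)\sqrt{\delta/(\pi m)}$ | 0.462 | 0.400 | 0.356 | 0.325 |

It matters that the $m$ candidates come from one race. Suppose instead that they come from $m$ independent Gumbel-max keys, and that $P,Q$ are uniform on $k$ tokens each. Winners under different keys coincide with probability at most $1/k$. The rejection rate is therefore at least $2\delta/(1+\delta)-(m-1)/k$.

## 6 Conclusion

A watermark that does not depend on the drafter cannot have both maximal strength and maximal efficiency. It can, however, come within $\varepsilon$ of maximal efficiency at an additive cost of about $2\log(1/\varepsilon)$ nats. The Poisson-list watermark attains the optimal cost up to $o(1)$, and a different or biased draft decoder cannot lower it.

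The sharp constants are worst-case statements for large vocabularies, while Theorem 3.1 applies to each distribution. For fixed $\delta$ and fixed $R>0$, we determine the unrestricted curve only within the factors in Theorem 4.2(b). We have not treated block verification or multiple drafts, and we report no language model experiments.

## Appendix A: Related Work

**Watermarking with speculative sampling.** The no-go theorem is due to Hu & Huang (2024). The strength measure and the optimization problem are due to He et al. (2026). Sander et al. (2026) preserve acceptance with an unchanged detector by reusing the leftovers of the draft race. As with pseudorandom acceptance, their output given the key depends on the drafter. Li et al. (2026) control the entropy that a watermark removes and verify between watermarked distributions. Liu et al. (2026) improve the acceptance of a drafter-invariant scheme by adding drafts. We keep one draft and optimize over all watermarks.

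**Correlated sampling.** At zero deficit, our problem is coupling without communication (Bavarian et al., 2020; Daliri et al., 2025). Our hard instances, two independent random sets, come from Bavarian et al., and the proof of Theorem 3.2 extends their rearrangement argument. The ordered Poisson list is due to Li & Anantharam (2021) and is a relative of bottom-$k$ sampling (Broder, 1997; Cohen & Kaplan, 2007). Liu et al. use it to generate several drafts for a single target winner. Our contribution is the use of its empirical distribution as the watermark on both sides, the resulting rate, and the matching converses.

**Techniques.** The proof of Theorem 3.1 is a stability argument in the style of Hyers (1941), for a Cauchy-type equation of the kind behind the no-go theorem. The characteristic function step in Lemma C.2 follows an idea of Haagerup (1981).

## Appendix B: Two Auxiliary Lemmas

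Write $p=1-\delta$ throughout. Let $\nu,\nu'$ be independent copies of the number of Bernoulli$(p)$ trials needed for $m$ successes. For any real random variable $Z$, Tonelli's theorem gives
$$\mathbb E|Z|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(uZ)}{u^2}\,du.\tag{2}$$

**Lemma B.1.** *We have*
$$J(\mu)=\frac1{2\pi\mu}\int_0^\infty\big(1-e^{-4\mu/(1+y^2)}\big)dy,\qquad 1-r_m(\delta)=\frac{p^2}{m}\,\mathbb E\min(\nu,\nu').\tag{3}$$
*The function $J$ is continuous and decreasing, $J(0+)=1$, and $J(\mu+\delta)\ge e^{-\delta}J(\mu)$. Moreover, $\sqrt\mu\,J(\mu)$ increases to $\pi^{-1/2}$.*

*Proof.* Let $X,X'$ be i.i.d. and integer-valued, with characteristic function $\varphi$. Apply (2), fold the integral using $\sum_{k\in\mathbb Z}(u+2\pi k)^{-2}=1/(4\sin^2(u/2))$, and substitute $y=\cot(u/2)$. This gives
$$\mathbb E|X-X'|=\frac1\pi\int_0^\infty(1-|\varphi(u)|^2)\,dy,\qquad 1-\cos u=\frac2{1+y^2}.$$
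For Poisson$(\mu)$, $|\varphi|^2=e^{-2\mu(1-\cos u)}$, which proves the first formula.

For $\nu$, $|\varphi|^2=\big(p^2/(p^2+2\delta(1-\cos u))\big)^m$. Substituting $z=py$ shows that the integral in (1) equals $\pi p\,\mathbb E|\nu-\nu'|$. The second formula follows from $\mathbb E\min(\nu,\nu')=m/p-\frac12\mathbb E|\nu-\nu'|$.

Since $1-e^{-x}=x\int_0^1e^{-sx}ds$, we have $J(\mu)=\mathbb Ee^{-\mu V}$. Here $V=4U/(1+Y^2)$, with $U$ uniform on $[0,1]$ and $Y$ an independent standard Cauchy variable, so $\mathbb EV=1$. Continuity, monotonicity and $J(0+)=1$ follow. Decreasing functions of $V$ are positively correlated, so $J(\mu+\delta)\ge J(\mu)J(\delta)\ge e^{-\delta}J(\mu)$ by Jensen's inequality. Finally, the substitution $y=2\sqrt\mu\,v$ gives
$$\sqrt\mu\,J(\mu)=\frac1\pi\int_0^\infty\big(1-e^{-1/(v^2+1/(4\mu))}\big)dv\ \uparrow\ \frac1\pi\int_0^\infty(1-e^{-1/v^2})\,dv=\pi^{-1/2}.\qquad\square$$

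**Lemma B.2.** *The function $r_m$ is continuous and increasing in $\delta$, and $r_m(\delta)\le\delta+\delta pJ(m\delta)$.*

*Proof.* The integral $I$ in (1) is continuous and increasing in $\delta$. By (3), $1-r_m=p(1-I/(2\pi m))$ is positive. It is thus a product of two positive decreasing factors.

For the inequality, set
$$f(z)=\log\frac{z^2+(1+\delta)^2}{z^2+(1-\delta)^2},\qquad g(z)=\frac{4\delta}{1+z^2}.$$
Both integrate to $2\pi\delta$ over $(0,\infty)$. The derivative of $f-g$ with respect to $z^2$ has the sign of $2z^2-2+\delta^2$. So $f-g$ first decreases and then increases to $0$. As its integral vanishes, it is positive before some $z_0$ and negative afterwards.

Thus $f\ge g\ge g(z_0)$ before $z_0$, and $f\le g\le g(z_0)$ after it. For the concave function $\chi(x)=1-e^{-mx}$, both cases give
$$\chi(f)-\chi(g)\le\chi'(g(z_0))\,(f-g).$$
Integrating yields $I=\int\chi(f)\le\int\chi(g)=2\pi m\delta J(m\delta)$. $\square$

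## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 3.1

**Step 1: the mass of a set barely depends on the other tokens.** Let $P_\zeta,P'_\zeta$ be the target decoder's outputs on $P,P'$. Comparing both with $\mathcal S_{\rm draft}(P,\zeta)$ gives
$$\mathbb E\,\mathrm{TV}(P_\zeta,P'_\zeta)\le\mathrm{TV}(P,P')+2\varepsilon.$$
Suppose that $P$ and $P'$ agree at every token of a set $D$. Put $\Delta=P_\zeta-P'_\zeta$ and $B=\{w:P_w>P'_w\}$. Since $B$ and $D$ are disjoint,
$$\mathrm{TV}(P_\zeta,P'_\zeta)\ge\Delta(B)+(\Delta(D))_+.$$
Unbiasedness gives $\mathbb E\Delta(B)=\mathrm{TV}(P,P')$ and $\mathbb E\Delta(D)=0$. Therefore
$$\mathbb E|\Delta(D)|=2\,\mathbb E(\Delta(D))_+\le4\varepsilon.\tag{4}$$

**Step 2: an approximate Cauchy equation.** Fix $P$ and a nonempty proper subset $A$. After replacing $A$ by its complement if necessary, we can partition $\mathcal W$ into nonempty sets $A_1=A,A_2,A_3$. Let $P^i$ be $P$ conditioned on $A_i$, or any distribution on $A_i$ if $P(A_i)=0$. For a probability vector $x=(x_1,x_2,x_3)$, define
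$$e_i(x)=\mathcal S_{\rm target}\Big(\sum_jx_jP^j,\zeta\Big)(A_i)-x_i.$$
Write $\|\cdot\|$ for the $L^1$ norm over $\zeta$. We have $e_1+e_2+e_3=0$, and $e_i(x)=0$ almost surely when $x_i=0$. For $\{i,j,k\}=\{1,2,3\}$, we claim:

1. If $x_i=x_i'$, then $\|e_i(x)-e_i(x')\|\le4\varepsilon$.
2. If $x_i+x_j'=1$, then $\|e_i(x)+e_j(x')\|\le8\varepsilon$.
3. If $x_i=x_j'$, then $\|e_i(x)-e_j(x')\|\le12\varepsilon$.

Claim 1 is (4). For the others, put $u=x_i$ and let $(y_i,y_j,y_k)=(u,1-u,0)$. Then $e_i(y)+e_j(y)=0$, and two uses of claim 1 give claim 2.

For claim 3, take instead $(y_i,y_j,y_k)=(u,0,1-u)$ and $(y'_i,y'_j,y'_k)=(0,u,1-u)$. Then
$$e_i(x)\approx e_i(y)=-e_k(y)\approx-e_k(y')=e_j(y')\approx e_j(x'),$$
where each $\approx$ costs at most $4\varepsilon$.

Let $K=\sup_{i,x}\|e_i(x)\|\le1$. Consider $i=1$, the other indices being symmetric, and put $u=x_1$.

- If $u\le1/2$, take $x'=(u,u,1-2u)$. Claims 1 and 3 give $\|2e_1(x)+e_3(x')\|\le16\varepsilon$.
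- If $u>1/2$, take $x'=(2u-1,1-u,1-u)$. Two uses of claim 2 give $\|2e_1(x)-e_1(x')\|\le16\varepsilon$.

Hence $2K\le K+16\varepsilon$. Taking $x_j=P(A_j)$ proves the first bound.

**Step 3: consequences.** Szarek's inequality states that $\|v\|_2\le\sqrt2\,\mathbb E|\sum_w\sigma_wv_w|$ for independent uniform signs $\sigma_w$ (Szarek, 1976). For $v=P_\zeta-P$, the sum equals $2v(\{w:\sigma_w=1\})$. Thus $\mathbb E\|v\|_2\le32\sqrt2\,\varepsilon\le46\varepsilon$.

The last two bounds follow by applying Jensen's inequality to
$$\mathrm{Ent}(P_\zeta)\ge-2\log\|P_\zeta\|_2,\qquad D_{\rm KL}(P_\zeta\|P)\le\log\Big(1+\frac{\|v\|_2^2}{P_{\min}}\Big)\le2\log\Big(1+\frac{\|v\|_2}{\sqrt{P_{\min}}}\Big).\quad\square$$

### C.2 Reduction to Independent Sets

A *selection rule* $F$ assigns to each nonempty $S\subseteq[n]$ a probability vector $F(S)$ supported on $S$, with $F(\emptyset)=0$. Let $S,T$ be independent random sets, each containing every element independently with probability $1-\delta$. The *overlap* of two rules is
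$$O_\delta(F,G)=\mathbb E\sum_x\min\{F_x(S),G_x(T)\}.$$

**Lemma C.1.** *Let $0<\delta'<\delta$ and $|\mathcal W|\ge n^2$. Suppose that a scheme has $\mathrm{Rej}(P,Q)\le\bar\rho$ whenever $\mathrm{TV}(P,Q)\le\delta$. Then there is a random pair of selection rules $(F,G)$, independent of $(S,T)$, with*
$$\mathbb E\,O_{\delta'}(F,G)\ge1-\bar\rho-o_n(1).$$
*The error does not depend on the scheme. If all deficits are at most $R$, then $\mathbb E\,\mathrm{Ent}(F(S))\le R$. If the entries of $P_\zeta$ are multiples of $1/m$, so are those of $F$.*

*Proof.* Draw $S,T$ with parameter $\delta'$. Independently, draw $\zeta$ and a uniform injection $\iota:[n]\to\mathcal W$. When $S,T$ are nonempty, let $P,Q$ be uniform on $\iota(S),\iota(T)$.

By unbiasedness, $P_\zeta$ is almost surely supported on $\iota(S)$. Set $F_x(S)=P_\zeta(\iota(x))$. For $x\in T$, set $G_x(T)=Q_\zeta(\iota(x))$, and then add any missing mass to the least element of $T$. These rules are determined by $(\iota,\zeta)$, and the last two assertions are immediate.

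We have
$$1-\mathrm{TV}(P_\zeta,Q_\zeta)\le\sum_x\min\{F_x(S),G_x(T)\}+Q_\zeta\big(\iota([n]\setminus T)\big).$$
Condition on $T$, $\iota|_T$ and $\zeta$. This fixes $Q_\zeta$, and each token outside $\iota(T)$ lies in $\iota([n]\setminus T)$ with probability at most $n/|\mathcal W|$. The last term therefore has mean at most $1/n$.

Finally, $\mathrm{TV}(P,Q)=1-|S\cap T|/\max(|S|,|T|)$ tends to $\delta'$ in probability. So the rejection guarantee applies with probability $1-o_n(1)$. $\square$

### C.3 Proof of Theorem 3.2

By Lemma C.1 and continuity of $r_m$, it suffices to prove $O_\delta(F,G)\le1-r_m(\delta)$ for every $\delta$, whenever the entries of $F$ are multiples of $1/m$.

For $x\in[n]$ and $j\in[m]$, let
$$f_{xj}=\min\{1,(mF_x(S)-j+1)_+\},$$
and define $g_{xj}$ from $G_x(T)$ in the same way. Since $mF_x$ is an integer, $m\min(F_x,G_x)=\sum_jf_{xj}g_{xj}$. Independence gives
$$m\,O_\delta(F,G)=\sum_{x,j}\mathbb Ef_{xj}\,\mathbb Eg_{xj}.$$

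Take any set $D$ of $d$ pairs $(x,j)$, of which $d_x$ have first coordinate $x$. With $s_x=\mathbf 1\{x\in S\}$,
$$\sum_D\mathbb Ef_{xj}\le\mathbb E\min\Big\{m,\sum_xd_xs_x\Big\}\le\mathbb E\min\{m,\mathrm{Bin}(d,p)\}=\sum_{i=1}^d\alpha_i,$$
where $\alpha_i=p\,\mathbb P(\nu\ge i)$. The middle step replaces each $s_x$ by an average of $d_x$ independent copies, which cannot decrease the expectation of a concave function. The last step holds because $\alpha_i$ is the probability that trial $i$ is one of the first $m$ successes.

The same bound holds for $g$. Let $(a_i)$ and $(b_i)$ be the decreasing rearrangements of $(\mathbb Ef_{xj})$ and $(\mathbb Eg_{xj})$. Their partial sums are bounded by those of the nonincreasing sequence $(\alpha_i)$. Rearrangement and two summations by parts give
$$m\,O_\delta\le\sum_ia_ib_i\le\sum_i\alpha_ib_i\le\sum_{i\ge1}\alpha_i^2=p^2\,\mathbb E\min(\nu,\nu').$$
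Now apply (3). $\square$

### C.4 Proof of Theorem 3.3

The main step is an inequality for fixed selection rules. It is linear in their entropy and overlap, so it can be averaged over the key.

**Lemma C.2.** *Let $a,b\ge0$ satisfy $a-br\le J(\delta e^r)$ for all $r\ge0$. For selection rules $F,G$, put $H=\mathbb E\,\mathrm{Ent}(F(S))$, and define $\ell$ by $O_\delta(F,G)=p(1-\delta^n-\ell)$. Then*
$$\delta(a-bH)\le\big(1+3\delta+2\delta(a+b)\big)\ell+2\delta^n.\tag{5}$$
*For any $\kappa,h>0$, with $\lambda=a/J(\delta/\kappa)$, we also have*
$$\delta(a-bH)\le\Big(1+\frac{3\kappa}{2h}+4\lambda+2(a+b)\Big)\ell+\frac h8+(2+\lambda)\delta^n.\tag{6}$$

*Proof of Theorem 3.3.* A line $a-br$ that is admissible for $\delta$ is admissible for every $\delta'<\delta$, because $J$ decreases. For the rules of Lemma C.1,
$$(1-\delta')\,\mathbb E\ell\le\bar\rho-\delta'+o_n(1),\qquad \mathbb EH\le R.$$
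Average (5) and (6) at parameter $\delta'$. Let $n\to\infty$ and then $\delta'\uparrow\delta$. We obtain
$$\frac{\rho(\delta,R)-\delta}{1-\delta}\ge\max\left\{\frac{\delta(a-bR)}{1+3\delta+2\delta(a+b)},\ \frac{\delta(a-bR)-h/8}{1+\frac{3\kappa}{2h}+4\lambda+2(a+b)}\right\}.\tag{7}$$

(a) By Lemma B.1, $J(\delta e^r)\ge J(\delta)e^{-r/2}\ge J(\delta)-r/2$. Hence $\Phi_\delta(0)=J(\delta)$, and the right derivative of $\Phi_\delta$ at $0$ is at least $-1/2$. Since $\Phi_\delta$ is convex and bounded, all its right derivatives lie in $[-1/2,0]$. It therefore has a supporting line $a-br$ at $R$ with $0\le a\le1$ and $0\le b\le1/2$. The first term of (7) gives the claim.

(b) Fix $\theta\in(0,1)$. Let $a-br$ be the tangent at $R$ to the convex function $(1-\theta)(\pi\delta e^r)^{-1/2}$. Then
$$a-bR=(1-\theta)(\pi\delta e^R)^{-1/2},\qquad a+b=O(Re^{-R/2}),$$
uniformly in $\delta\ge\delta_0$.

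By Lemma B.1, there is $r_0=r_0(\theta,\delta_0)$ such that this line lies below $J(\delta e^r)$ for $r\ge r_0$. For $r\le r_0$ and large $R$, it is at most $a\le J(e^{r_0})\le J(\delta e^r)$. So it is admissible.

Take $\kappa=e^{-3R/4}$ and $h=e^{-5R/8}$. Since $J(\delta/\kappa)\ge J(1/\kappa)\ge J(1)\sqrt\kappa$,
$$\kappa/h=e^{-R/8},\qquad \lambda=O(Re^{-R/8}),\qquad h=o(e^{-R/2}).$$
Use the second term of (7), and then let $\theta\downarrow0$. $\square$

The same line, together with $\Phi_\delta(R)\le J(\delta e^R)\le(\pi\delta e^R)^{-1/2}$, shows that
$$\Phi_\delta(R)\sim(\pi\delta e^R)^{-1/2}\quad\text{as }R\to\infty,\text{ uniformly in }\delta\ge\delta_0.\tag{8}$$

It remains to prove the lemma.

*Proof of Lemma C.2.* Let $s_x,t_x$ be the indicators of $x\in S$ and $x\in T$. Put
$$\tilde F_x=F_x(S\cup\{x\}),\qquad \tilde G_x=G_x(T\cup\{x\}),\qquad c_x=\mathbb E\tilde F_x\in[0,1].$$
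Then $F_x=s_x\tilde F_x$, and $\tilde F_x$ does not depend on $s_x$. The same holds for $G$. In particular,
$$p\sum_xc_x=p\sum_x\mathbb E\tilde G_x=1-\delta^n.\tag{9}$$

**Step 1: both rules are close to the constants $c_x$.** We have $O_\delta=p^2\sum_x\mathbb E\min(\tilde F_x,\tilde G_x)$. By (9),
$$\ell=\frac p2\sum_x\mathbb E|\tilde F_x-\tilde G_x|.$$
Independence and Jensen's inequality give $\mathbb E|c_x-\tilde G_x|\le\mathbb E|\tilde F_x-\tilde G_x|$. The triangle inequality then gives $\mathbb E|\tilde F_x-c_x|\le2\,\mathbb E|\tilde F_x-\tilde G_x|$. By (9), positive and negative parts contribute equally after summing over $x$. Hence
$$p\sum_x\mathbb E(c_x-\tilde G_x)_+\le\ell,\qquad p\sum_x\mathbb E(c_x-\tilde F_x)_+=p\sum_x\mathbb E(\tilde F_x-c_x)_+\le2\ell.\tag{10}$$

**Step 2: normalization bounds a linear form.** Let $Z=\sum_xc_x(t_x-s_x)$ and $e=\mathbf 1\{T\ne\emptyset\}-\mathbf 1\{S\ne\emptyset\}$. Since each rule has total mass one on nonempty sets,
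$$Z=p\sum_x(\tilde F_x-\tilde G_x)+\sum_x(s_x-p)(\tilde F_x-c_x)-\sum_x(t_x-p)(\tilde G_x-c_x)+e.$$
Let $\sigma(s,t)\in[-1,1]$ be nonincreasing in each $s_x$ and nondecreasing in each $t_x$. Suppose that changing one coordinate changes $\sigma$ by at most $\Lambda$. Averaging first over $s_x$ gives
$$\mathbb E[\sigma\,(s_x-p)(\tilde F_x-c_x)]=p\delta\,\mathbb E\big[(\sigma|_{s_x=1}-\sigma|_{s_x=0})(\tilde F_x-c_x)\big]\le p\delta\Lambda\,\mathbb E(c_x-\tilde F_x)_+.$$
In the same way, $-\mathbb E[\sigma\,(t_x-p)(\tilde G_x-c_x)]\le p\delta\Lambda\,\mathbb E(c_x-\tilde G_x)_+$. With (10), this yields
$$\mathbb E[\sigma Z]\le(2+3\delta\Lambda)\ell+2\delta^n.\tag{11}$$

**Step 3: the linear form must fluctuate.** For $I\subseteq\{x:c_x>0\}$, let $Z_I=\sum_{x\in I}c_x(t_x-s_x)$. The characteristic function of $t_x-s_x$ is $1-2p\delta(1-\cos u)\ge0$. Therefore
$$1-\mathbb E\cos(uZ_I)\ge1-e^{-\sum_{x\in I}2p\delta(1-\cos c_xu)}\ge\sum_{x\in I}pc_x\Big(1-e^{-2(\delta/c_x)(1-\cos c_xu)}\Big).$$
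The second inequality uses concavity of $1-e^{-y}$, which vanishes at $0$, and $\sum_xpc_x\le1$.

The last exponential is the characteristic function of $c_x(X-X')$, where $X,X'$ are independent Poisson$(\delta/c_x)$ variables. That variable has mean absolute value $2\delta J(\delta/c_x)$. So (2) gives
$$\mathbb E|Z_I|\ge2\delta p\sum_{x\in I}c_xJ(\delta/c_x).\tag{12}$$
Taking $\sigma=\operatorname{sign}Z$ and $\Lambda=2$ in (11), we obtain
$$\delta p\sum_{x:c_x>0}c_xJ(\delta/c_x)\le(1+3\delta)\ell+\delta^n.\tag{13}$$

**Step 4: passing to entropy.** Let $\psi(y)=y(a+b\log y)_+$ on $(0,1]$, with $\psi(0)=0$. This function is nondecreasing and $(a+b)$-Lipschitz. It satisfies $\psi(y)\le ay$ and, by hypothesis, $\psi(y)\le yJ(\delta/y)$. Using (10),
$$a(1-\delta^n)-bH\le\mathbb E\sum_x\psi(F_x)=p\sum_x\mathbb E\psi(\tilde F_x)\le p\sum_x\psi(c_x)+2(a+b)\ell.$$
Since $a\le1$,
$$\delta(a-bH)\le\delta p\sum_x\psi(c_x)+2\delta(a+b)\ell+\delta^n.\tag{14}$$
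Together with (13), this proves (5).

**Step 5: the sharp constant.** Let $I=\{x:0<c_x\le\kappa\}$, and let $\sigma$ be $Z_I/h$ truncated to $[-1,1]$. We may take $\Lambda=\kappa/h$. The variable $Z-Z_I$ is centered and independent of $\sigma$, and $\sigma Z_I\ge|Z_I|-h/4$. So (11) and (12) give
$$\delta p\sum_{x\in I}\psi(c_x)\le\Big(1+\frac{3\kappa}{2h}\Big)\ell+\frac h8+\delta^n.$$
For $c_x>\kappa$, we have $\psi(c_x)\le ac_x\le\lambda c_xJ(\delta/c_x)$. Thus (13) gives
$$\delta p\sum_{x:c_x>\kappa}\psi(c_x)\le\lambda(4\ell+\delta^n).$$
Substituting both bounds into (14) proves (6). $\square$

## Appendix D: Proofs for Section 4

### D.1 Proof of Theorem 4.1

After rescaling, the arrivals form a unit-rate Poisson process $\tau_1<\tau_2<\cdots$ with i.i.d. labels of law $P$. This proves (a). Part (b) holds because $P_\zeta$ has at most $m$ atoms.

(c) If $P=Q$ there are no rejections. Otherwise, by monotonicity of $r_m$, it suffices to prove the first inequality when $\mathrm{TV}(P,Q)=\delta$. Put $\mu_w=\min(P_w,Q_w)$, so that $\sum_w\mu_w=p$. Let $N_P(u)$ count the points $(w,t)$ of the key with $t\le uP_w$, and define $N_Q(u)$ likewise.

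The Mecke equation states that
$$\mathbb E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\mathbb Ef(z,\Pi)\,dz$$
for $f\ge0$, where $dz$ is the intensity measure of the Poisson process $\Pi$ (Last & Penrose, 2017, Chapter 4).

A point $(w,t)$ added to the key lies in both lists if $\mu_w>0$ and both $N_P(t/\mu_w)$ and $N_Q(t/\mu_w)$ are less than $m$. Each common point contributes $1/m$ to the overlap of $P_\zeta$ and $Q_\zeta$. Substituting $t=\mu_wu$ gives
$$1-\mathrm{Rej}(P,Q)\ge\frac pm\int_0^\infty\mathbb P\big(N_P(u)<m,\ N_Q(u)<m\big)\,du.$$

The pair $(N_P(u),N_Q(u))$ has the law of $(A+B,A+C)$, where $A,B,C$ are independent Poisson variables with means $pu,\delta u,\delta u$. By Poisson thinning, this is also the law of the success counts in two independent Bernoulli$(p)$ sequences, both stopped after the same independent number $L_u\sim\text{Poisson}(u/p)$ of trials. The integrand is therefore $\mathbb P(L_u<\min(\nu,\nu'))$.

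Since $\int_0^\infty\mathbb P(L_u<k)\,du=pk$, we get
$$1-\mathrm{Rej}(P,Q)\ge\frac{p^2}m\,\mathbb E\min(\nu,\nu')=1-r_m(\delta).$$
The remaining inequalities follow from Lemmas B.2 and B.1.

(d) Given the key, the output $w$ has the law of the label of arrival $j$, with $j$ uniform on $[m]$. In this representation, $E_w\le P_w\tau_j$.

Let $\gamma_0$ be Euler's constant, which is the null mean of $-\log E_w$. Let $H_i$ be the $i$th harmonic number. The Gamma variable $\tau_i$ satisfies $\mathbb E\log\tau_i=H_{i-1}-\gamma_0$. Hence
$$\mathbb E[-\log E_w]-\gamma_0\ge\mathrm{Ent}(P)-\frac1m\sum_{i=1}^mH_{i-1}=\mathrm{Ent}(P)-(H_m-1)\ge\mathrm{Ent}(P)-\log m.\quad\square$$

### D.2 Proof of Theorem 4.2

(a) Combine Theorems 3.2 and 4.1.

(b) The lower bound is Theorem 3.3(a). For the upper bound, recall that $\Phi_\delta(R)$ is the infimum of $\mathbb EJ(\delta e^X)$ over finitely supported $X\ge0$ with mean $R$. Include such an $X$ in the key and run Algorithm 1 with $m=\lfloor e^X\rfloor$. The deficit is at most $\mathbb E\log m\le R$. Lemma B.1 gives $J(m\delta)\le e^\delta J(\delta e^X)$, so Theorem 4.1(c) proves the bound.

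For $\delta\ge\delta_0$, Theorem 3.3(b) and Theorem 4.1(c) with $m=\lfloor e^R\rfloor$ give
$$\rho(\delta,R)-\delta\sim(1-\delta)\sqrt{\delta/\pi}\,e^{-R/2}$$
uniformly. By (8), the ratio tends to $1$ on this range. For $\delta<\delta_0$, it lies in $[(1+6\delta_0)^{-1},e^{\delta_0}]$. Letting $\delta_0\downarrow0$ proves uniformity on $(0,1)$.

(c) Put $L=\log(1/\delta)$. By (b), it suffices to show that $\Phi_\delta(\beta L)\to(1-\beta)_+$.

For $\beta'>\max(1,\beta)$, convexity between $0$ and $\beta'L$ gives
$$\Phi_\delta(\beta L)\le1-\beta/\beta'+J(\delta^{1-\beta'}).$$
The last term tends to $0$. Now let $\beta'\downarrow\max(1,\beta)$.

For $0<\beta'<1$, the line $J(\delta^{1-\beta'})(1-r/(\beta'L))$ lies below $J(\delta e^r)$, and $J(\delta^{1-\beta'})\to1$. Let $\beta'\uparrow1$ and use $\Phi_\delta\ge0$. $\square$

### D.3 Proof of Corollary 4.1

The function $(1-\delta)\sqrt\delta$ is maximized at $\delta=1/3$. By Theorem 4.1(c), Algorithm 1 has efficiency loss at most
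$$\sqrt{\frac4{27\pi m}}\le\frac1{4\sqrt m}.$$

(a) For the upper bound, take $m=\lceil4/(27\pi\varepsilon^2)\rceil$. Conversely, any feasible $R$ satisfies $\rho(1/3,R)-1/3\le\varepsilon$. Theorem 3.3(a) and the bound $\Phi_\delta(R)\ge J(\delta)e^{-R/2}$ force $R\to\infty$ as $\varepsilon\to0$. Theorem 3.3(b) then gives $e^R\ge(1-o(1))\cdot4/(27\pi\varepsilon^2)$.

(b) The upper bound is Theorem 3.1. For the lower bound, put $x=\varepsilon\sqrt k$.

If $x\ge1$, take $m=\lceil1/(16\varepsilon^2)\rceil\le\max\{1,1/(8\varepsilon^2)\}$. The loss is at most $\varepsilon$. The strength is at least $\log\min\{k,8x^2\}=\Omega(\log(1+x))$, since $k\ge2$ and $x\le\sqrt k$.

If $x<1$, let the key select Algorithm 1 with $m=\lfloor k/2\rfloor\ge k/3$ with probability $x$, and no watermark otherwise. The loss is at most $x/(4\sqrt m)\le\varepsilon$, and the strength is at least $x\log2$. $\square$
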